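# Lifelong Linear Bandits without a Low-Rank Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for lifelong linear bandits usually require all task parameters to lie exactly in one low-dimensional subspace. We drop this requirement and study $N$ arbitrary tasks, each played for $\tau$ rounds on the unit ball of $\mathbb R^d$. Our bounds depend on $\mathcal A_m$, the cost of approximating the tasks by the best $m$-dimensional subspace in hindsight.

When the tasks are fixed in advance, we give a polynomial-time algorithm with regret $\widetilde O(Nm\sqrt\tau+d\sqrt{mN\tau}+\mathcal A_m)$ for every $m$ at once, which is minimax optimal. When each task may depend on earlier play, we prove that this guarantee is impossible. An additional term $d(mN)^{2/3}\tau^{1/3}$ is necessary, and a second polynomial-time algorithm shows that it is sufficient, both up to logarithmic factors. The difference can be as large as that between the known-subspace rate and linear regret. The lower bound uses optimal transport to produce tasks that look independent to the learner although they lie close to a common subspace.

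## 1 Introduction

Representation learning for linear bandits has been studied with tasks played concurrently (Yang et al., 2021; Hu et al., 2021) and one after another (Qin et al., 2022; Duong et al., 2024). The standard model places the task parameters in an unknown subspace of dimension $m\ll d$. Knowing this subspace would reduce the regret per task from $d\sqrt\tau$ to $m\sqrt\tau$. In applications such as recommendation, however, a few factors explain most of a user's preferences rather than all of them, and some users fit no common pattern. Moreover, who arrives next can depend on how the system treated earlier users.

Even the exact model is difficult when tasks are sequential, because a new direction may appear at any time. The lower bound is $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$. Without a diversity assumption on the tasks, the upper bounds of Duong et al. (2024, 2026) contain a term of order $d(N\tau)^{2/3}$ and are vacuous for $\tau<d^2$. Duong et al. (2024) leave this gap open and speculate that it is the price of allowing general task sequences. We ask what the price is when neither diversity nor low rank is assumed.

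We first give an algorithm, Audit-Cov, that estimates the covariance of the tasks by exploring heavily in a few randomly chosen ones. It competes with the best subspace of every dimension, even when the tasks are chosen adaptively. Its regret has an extra term $d(mN)^{2/3}\tau^{1/3}$, which matters when tasks are too short to be solved in isolation.

We next remove this term for task sequences fixed in advance. The algorithm, Audit-Oja, runs a noisy power iteration across tasks. The analysis has to cover an arbitrary stream of full rank, which the algorithm itself modifies by projecting out the directions it has found.

Our last result shows that the extra term is unavoidable for adaptive sequences. Thus an $N^{2/3}$ price does exist, although lack of diversity alone does not cause it. Table 1 collects the bounds.

**Table 1.** Regret in addition to $Nm\sqrt\tau$, ignoring logarithms. Our upper bounds hold for all $m$ simultaneously. The matching lower bounds are Proposition 3 and Theorem 5.

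| Algorithm | Tasks | Additional regret |
|---|---|---|
| Qin et al. (2022) | rank $m$, diverse | $dm\sqrt{N\tau}$ |
| Duong et al. (2024) | rank $m$ | $dm^{1/3}(N\tau)^{2/3}+Nd^2+\tau md$ |
| Duong et al. (2026) | rank $m$ | $d(N\tau)^{2/3}+Nd^2+\tau m$ |
| Audit-Oja | arbitrary, oblivious | $d\sqrt{mN\tau}+\mathcal A_m$ |
| Audit-Cov | arbitrary, adaptive | $d\sqrt{mN\tau}+d(mN)^{2/3}\tau^{1/3}+\mathcal A_m$ |

**Related work.** Yang et al. (2022) state the optimal rate for sequential tasks of exact rank $m$, but Duong et al. (2024) point out a gap in that proof. For concurrent tasks with general action sets and uniform misspecification $\zeta$, Hu et al. (2021) obtain $\widetilde O(N\sqrt{dm\tau}+d\sqrt{mN\tau}+N\tau\sqrt d\,\zeta)$. Bilaj et al. (2024) consider i.i.d. tasks concentrated near a subspace.

Several of our tools come from earlier work. Growing a subspace and bounding its dimension by a volume argument appears in Cao et al. (2022) and Yang et al. (2022). Randomly placed exploration blocks and restarts triggered by statistical tests are used for non-stationary bandits by Karnin and Anava (2016) and Luo et al. (2018). Duong et al. (2024) also explore in random tasks. That adaptive measurements can save a factor $d$ in quadratic problems was shown by Lattimore and Hao (2021) and Huang et al. (2021). Our iteration is that of Oja (1982). Price and Xun (2024) study it on fully observed adversarial streams, and Zhang and Balzano (2016) analyze a related method through determinants. Our union bound over executions is a description-length argument in the style of Dwork et al. (2015). Dohmatob (2019) uses transport inequalities to obtain adversarial examples.

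## 2 Preliminaries

The learner knows $d$, $N$ and $\tau$. In round $t$ of task $n$ it plays $a_{n,t}$ in the unit ball and observes $\langle a_{n,t},\theta_n\rangle$ plus noise. The noise variables are mean zero, 1-sub-Gaussian, and independent of each other and of both players' internal randomness. As in the works above, the norms are of constant order: $1/2\le\|\theta_n\|\le1$. The regret is
$$\mathrm{Reg}=\sum_{n=1}^N\sum_{t=1}^\tau\big(\|\theta_n\|-\langle a_{n,t},\theta_n\rangle\big).$$
An *oblivious* adversary fixes all $\theta_n$ in advance. An *adaptive* adversary chooses $\theta_n$, possibly at random, after seeing the actions and rewards of the earlier tasks. Define
$$\mathcal A_m=\min_{\dim U\le m}\ \sum_{n=1}^N\min\big\{\tau\,\mathrm{dist}(\theta_n,U)^2,\ d\sqrt\tau\big\}.$$
Up to constants, each task is charged the smaller of the loss from playing only in $U$ and the cost of learning it alone. If $\sigma_j$ are the singular values of $[\theta_1,\dots,\theta_N]$, then $\mathcal A_m\le\tau\sum_{j>m}\sigma_j^2$.

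Put $s=\lceil\sqrt\tau\rceil$, $T=2dN\tau$ and $L=\lceil C_0\ln T\rceil$, where $C_0$ is a large absolute constant. The notation $\widetilde O$ hides powers of $L$, which we do not optimize. We assume $s\ge16L$, since otherwise every learner has regret $\widetilde O(N\sqrt\tau)$. For matrices, $\|\cdot\|$ is the operator norm.

Let $\phi_n=\sqrt s\,\theta_n$. Our algorithms maintain a subspace $V$. We write $P$ for the projector onto $V^\perp$, and $x_n=P\phi_n$ for the residual at the start of task $n$. They use four operations.

- A *probe* of $a$ plays $a$ for $s$ rounds and divides the total reward by $\sqrt s$. The outcome is $\langle a,\phi_n\rangle+\varepsilon$, with $\varepsilon$ 1-sub-Gaussian.
- A *random probe* draws $u$ uniformly from the unit sphere and probes $Pu$. The outcome is $z+\varepsilon$, where $z=\langle u,x_n\rangle$.
- A *$k$-sketch* makes $k$ random probes, with outcomes $o_j$, and returns $\hat x=\frac dk\sum_jo_jPu_j$.
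- To *exploit* a subspace, probe each vector $e_i$ of an orthonormal basis and form $\hat\phi=\sum_io_ie_i$. Then play $\hat\phi/\|\hat\phi\|$ (any action if $\hat\phi=0$) until the task ends.

## 3 Regret for Arbitrary Tasks

Both algorithms share an outer loop. It guesses a dimension $r$, lets a *rule* enlarge $V$, and doubles the guess if $V$ or the residuals become too large. Each rule comes with budgets $b_r$, and we write $h=b_r/r$.

> **Algorithm 1: Audit.** For $r=1,2,4,\dots$, run the following *epoch*.
>
> If $b_r\ge N\min\{d,s/16\}$, the epoch is *terminal*: exploit $\mathbb R^d$ in every remaining task.
>
> Otherwise set $V=\{0\}$ and initialize the rule. While $\dim V\le r/2$ and the epoch's sum of $\hat\ell_n$ is at most $2L^6b_r$, process the next task $n$:
>
> 1. If $s\le d$, set $\omega_n=1$. Otherwise make $L$ random probes and set $\omega_n=\min\{1,\,2\sqrt L/\max_j|o_j|\}$.
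> 2. Make one random probe and repeat it in the same direction. From the outcomes $o,o'$, set $\hat\ell_n=d\,\omega_n^2\,oo'$.
> 3. Run the rule.
> 4. If $\omega_n=1$, exploit the subspace $V$ held at the start of the task. Otherwise exploit $\mathbb R^d$.

We call $\ell_n=\omega_n^2\|x_n\|^2$ the *load* of task $n$. Step 1 caps it at about $d$, and Step 2 estimates it without bias. Both rules use at most $s/4$ probes, so Steps 1–3 always fit in a task. Step 4 may be cut short, which does not affect the state.

### 3.1 Audit-Cov

The first rule estimates $\sum_n\omega_n^2x_nx_n^\top$ from products of two sketches. For weak signals, the variance of such a product falls quadratically with the number of probes. The rule therefore spends its probes in a few tasks.

> **Rule Cov.** Let $k=\min\{d,\lfloor s/8\rfloor\}$ and
> $$b_r=Nr+d\sqrt{rN}+d(rN)^{2/3}k^{-1/3},\qquad q=\frac{b_r}{Nk},\qquad \Lambda=2L^3h.$$
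> Initialize $\hat S=0$. In each task:
>
> 1. With probability $q$, take two $k$-sketches $\hat x,\hat x'$ and set $X_n=\frac{\omega_n^2}{2q}(\hat x\hat x'^\top+\hat x'\hat x^\top)$. Otherwise set $X_n=0$.
> 2. Clip the eigenvalues of $X_n$ to $[-L^2h,L^2h]$ and add the result to $\hat S$.
> 3. While $P\hat SP$ has an eigenvalue above $4\Lambda$, add a corresponding unit eigenvector to $V$.

**Theorem 1.** Against any adaptive adversary, with probability at least $1-1/T$, Audit-Cov satisfies, for all $m\ge1$,
$$\mathrm{Reg}\le\widetilde O\Big(Nm\sqrt\tau+d\sqrt{mN\tau}+d(mN)^{2/3}\tau^{1/3}+\mathcal A_m\Big).$$

The proof is in Appendix B. When $\tau\ge d^2$, the third term is at most $(Nm\sqrt\tau)^{1/3}(d\sqrt{mN\tau})^{2/3}$ and can be dropped.

### 3.2 Audit-Oja

For shorter tasks, estimating a full $d\times d$ matrix is expensive. The second rule tracks only $r$ vectors, and probes along them as they become correlated with the tasks. Audit-Oja uses this rule if $\tau\le d^2$, and Rule Cov otherwise.

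> **Rule Oja.** Let $b_r=Nr+d\sqrt{rN}$, $k=\lceil b_r/N\rceil$ and $\eta=1/(L^4h)$.
>
> Initialize $Y=Y_0\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,T^{-2})$ entries, and deflate.
>
> In each task, take a $k$-sketch $\hat x_n$. Probe each column of $Y$, obtaining $\hat w_n=Y^\top x_n+\zeta_n$, where $\zeta_n$ is noise. Set $Y\leftarrow Y+\eta\hat x_n\hat w_n^\top$, and deflate.
>
> *Deflate.* While $\|Y\|>1$: round a top right singular vector of $Y$ to the nearest point of $(4r)^{-1}\mathbb Z^r$ and normalize it to get $\xi$; add $Y\xi/\|Y\xi\|$ to $V$; set $Y\leftarrow PY$.

The probed columns lie in $V^\perp$ and in the unit ball. The rounding error is at most $1/8$, so $\|Y\xi\|\ge1/2$. There are at most $(9r)^r$ possible vectors $\xi$.

**Theorem 2.** Against any oblivious adversary, Audit-Oja satisfies, for all $m\ge1$,
$$\mathbb E\,\mathrm{Reg}\le\widetilde O\Big(Nm\sqrt\tau+d\sqrt{mN\tau}+\mathcal A_m\Big).$$

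The proof, in Appendix C, studies the product of the matrices $I+\eta\hat x_nx_n^\top$. Its log-determinant measures the total load. The inverse product shows that few of its singular values are far from one when the tasks are near a subspace. The randomness of $Y_0$ limits how large those few can be. This last step is where obliviousness matters.

**Efficiency.** Each task needs at most $O(d)$ spectral decompositions of matrices of size at most $d\times d$.

## 4 Implications

**Minimax optimality.** Theorem 2 is tight at every level of approximation. The first two terms of the following bound are known (Yang et al., 2021; Qin et al., 2022). Appendix D has a proof.

**Proposition 3.** Let $2\le m\le\min\{d,N\}$ and $\alpha\in[0,1]$, and let the noise be standard Gaussian. There is a distribution over oblivious sequences with $\mathbb E\mathcal A_m\le N\tau\alpha^2$ on which every learner has
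$$\mathbb E\,\mathrm{Reg}=\Omega\Big(\min\big\{N\tau,\ Nd\sqrt\tau,\ Nm\sqrt\tau+d\sqrt{mN\tau}+N\tau\alpha^2\big\}\Big).$$

Audit-Oja also matches the first two entries of the minimum, because $\mathrm{Reg}\le2N\tau$ and $\mathcal A_1\le Nd\sqrt\tau$.

**Outliers and decaying spectra.** The next bounds need no knowledge of $m$, $K$ or $a$. The second follows by taking $m=\lceil\tau^{1/(2a)}\rceil$.

**Corollary 4.** Consider Audit-Oja on an oblivious sequence.

1. If all but $K$ tasks lie in an $m$-dimensional subspace, the expected regret is $\widetilde O(Nm\sqrt\tau+d\sqrt{mN\tau}+Kd\sqrt\tau)$.
2. If $\sigma_j^2\le Nj^{-a}$ for a constant $a>1$, it is $\widetilde O\big(N\tau^{\frac12+\frac1{2a}}+d\sqrt N\,\tau^{\frac12+\frac1{4a}}\big)$.

The case $K=0$ is the exact model of Duong et al. (2024).

## 5 The Price of Adaptively Chosen Tasks

The third term of Theorem 1 exceeds the second only if $\tau<mN$. In that range it cannot be removed, even at the cost of a large factor in front of $\mathcal A_m$.

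**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $2\le m\le d$, $\tau\le mN$ and $C\ge1$, and let the noise be standard Gaussian. For every learner there is an adaptive adversary such that
$$\mathbb E\,\mathrm{Reg}\ \ge\ C\,\mathbb E\mathcal A_m+c\min\big\{N\tau,\ Nd\sqrt\tau,\ C^{-1/3}d(mN)^{2/3}\tau^{1/3}\big\}.$$

Taking $C$ polylogarithmic shows that Theorem 1 is tight. For a concrete separation, take $m=2$, $N=d^2$, $\tau=d^{1/4}$ and $C=\sqrt d$. An adaptive adversary then forces regret $\Omega(N\tau)$, while $\mathbb E\mathcal A_2\le2N\tau/C=o(N)$. On oblivious sequences with the same approximation cost, Audit-Oja has regret $\widetilde O(N\sqrt\tau)$.

The adversary holds a hidden Gaussian matrix. Before each task, it transports the learner's posterior on this matrix back to the prior, and builds the task from the transported matrix. Past experience is then useless to the learner. The transport cost is bounded by the information gathered so far, and we show that short tasks reveal very little. The proof is in Appendix D.

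## 6 Conclusions

We determined, up to logarithms, the overhead of competing with the best approximate representation in lifelong linear bandits, for both oblivious and adaptive tasks. Two questions remain. Our algorithms use the curvature of the ball, and other action sets may behave differently. Also, Theorems 1 and 5 do not determine the adaptive minimax regret when $\mathcal A_m$ is promised to be polynomially smaller than the extra term.

## Appendix A. Preliminaries

The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$, so $L$ may be taken larger than any of them. "With high probability" means with probability $1-O(T^{-3})$, conditionally on the history before the epoch in question. We write $\Pi_W$ for the projector onto $W$.

For $u$ uniform on the sphere, $z=\langle u,x\rangle$ is sub-Gaussian with variance proxy $\|x\|^2/d$. Also $\mathbb Ez^2=\|x\|^2/d$ and $\mathbb Ez^4\le3\|x\|^4/d^2$. The Paley–Zygmund inequality gives $\Pr[z^2\ge\|x\|^2/(2d)]\ge1/12$. By Cauchy–Schwarz, $\mathbb E[z^2\langle y,u\rangle^2]\le3\|x\|^2/d^2$ whenever $\|y\|\le1$. Hence a $k$-sketch satisfies
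$$\mathbb E\hat x=x,\qquad \mathrm{Cov}(\hat x)\preceq\frac{d+3\|x\|^2}{k}\,I.\tag{1}$$

In a non-terminal epoch, $Nr+d\sqrt{rN}\le b_r<Nd$. Therefore
$$r\le\min\{d,N\},\qquad h\ge\max\{N,\ d,\ d^2N/b_r\}.\tag{2}$$
For Rule Cov we also have $q\le1$. For both rules, $\sqrt2\,b_r\le b_{2r}\le2b_r$.

**Lemma 6.** In the epoch with guess $r$, the following hold with high probability.

1. Every task has $\ell_n\le18dL$, and $\ell_n\ge d$ whenever $\omega_n<1$.
2. All partial sums of $\hat\ell_n-\ell_n$ are at most $L^3b_r$ in absolute value.
3. The regret in the epoch is $\lesssim sL^7b_r$.

*Proof.* With high probability, every probe has $|\varepsilon|\le\sqrt L$, every random probe has $z^2\le L\|x_n\|^2/d$, and every batch in Step 1 contains a probe with $z^2\ge\|x_n\|^2/(2d)$.

Part 1 is immediate if $s\le d$. Otherwise $\omega_n\max_j|z_j|\le3\sqrt L$, which gives $\ell_n\le18dL$. If $\omega_n<1$, then $\max_j|z_j|\ge\frac12\max_j|o_j|$. Thus $\omega_n\max_j|z_j|\ge\sqrt L$, and $\ell_n\ge d$.

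Given the history through Step 1, $\hat\ell_n$ has mean $\ell_n$. When $\ell_n\le18dL$, it is sub-exponential with scale $O(dL)$. Bernstein's inequality for the martingale differences $(\hat\ell_n-\ell_n)\mathbf 1\{\ell_n\le18dL\}$ bounds their partial sums by $O(dL^2\sqrt N)\le L^3b_r$. This proves part 2.

For part 3, let $\hat\theta=\hat\phi/\sqrt s$. Playing its direction costs at most $2\|\hat\theta-\theta_n\|^2/\|\theta_n\|$ per round. (For an acute angle use $1-\cos\le\sin^2$; otherwise $\|\hat\theta-\theta_n\|\ge\|\theta_n\|$.) So the regret of a task is at most
$$4s\big(\#\text{probes begun}+\|\hat\phi-\phi_n\|^2\big),$$
where the last term is absent if Step 4 is cut short.

By part 1, Step 4 contributes at most $(1+L)(r+\ell_n)$ inside the parentheses. By parts 1 and 2 and the stopping condition, the total load is $\lesssim L^6b_r$. Steps 1 and 2 use at most $N(L+2)$ probes. Rule Oja uses at most $3b_r$. Rule Cov uses at most $2k(2qN+L)\lesssim Lb_r$ with high probability. In a terminal epoch the regret is $\lesssim N\min\{sdL,\tau\}\lesssim sLb_r$. ∎

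Fix $m$, let $U$ attain $\mathcal A_m$, and set
$$\mathcal T=\sum_{n=1}^N\min\{\mathrm{dist}(\phi_n,U)^2,\ 18dL\}.$$
Then $s\mathcal T\le36L\mathcal A_m$. Let $r^\star$ be the least power of two with $r^\star\ge L^5m$ and $b_{r^\star}\ge\mathcal T$. We have
$$sL^7\sum_{r\le r^\star}b_r\ \lesssim\ sL^7b_{r^\star}\ \lesssim\ L^{12}sb_m+L^8\mathcal A_m,\tag{3}$$
where the sum is over powers of two. It remains to show that an epoch with $r\ge r^\star$ is unlikely to end early. The next lemma will control $\dim V$.

**Lemma 7.** Let $A$ have $d$ rows and satisfy $\|A\|^2\le T$. Let $v_1,v_2,\dots$ be orthonormal, and let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. For $\delta\in(0,1]$, call $j$ *$\delta$-good* if some $c\ne0$ satisfies
$$\langle v_j,Ac\rangle^2\ge\delta\big(\|c\|^2+\|P_jAc\|^2\big).$$
Then at most $\frac2\delta\big(mL+\|\Pi_{U^\perp}A\|_F^2\big)$ indices are $\delta$-good.

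*Proof.* Put $H_j=I+A^\top P_jA$ and $g=A^\top v_j$, so that $H_{j-1}=H_j+gg^\top$. Then
$$\frac{\det H_{j-1}}{\det H_j}=1+g^\top H_j^{-1}g\ \ge\ 1+\frac{\langle g,c\rangle^2}{c^\top H_jc}.$$
Thus $\ln\det H_j$ is nonnegative and nonincreasing, and it drops by at least $\delta/2$ at each good index. Fischer's inequality for the blocks $U$ and $U^\perp$ gives
$$\ln\det H_0=\ln\det(I+AA^\top)\le m\ln(1+T)+\|\Pi_{U^\perp}A\|_F^2.\qquad∎$$

## Appendix B. Proofs for Audit-Cov

Fix a non-terminal epoch. Let $\psi_n=\omega_nx_n$, and let $S$ be the running sum of $\psi_n\psi_n^\top$.

**Lemma 8.** With high probability, $\frac12S-\Lambda I\preceq\hat S\preceq\frac32S+\Lambda I$ throughout the epoch.

*Proof.* We use the following consequence of Lieb's theorem (Tropp, 2011). If $R_n$ are adapted symmetric $d\times d$ matrices and $R_n'$ are predictable with $\ln\mathbb E_ne^{R_n}\preceq R_n'$, then with probability at least $1-de^{-L}$ every partial sum of $R_n-R_n'$ is $\preceq LI$. Here $\mathbb E_n$ conditions on everything before the rule is run in task $n$.

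Let $f$ clip to $[-1,1]$, and put $\gamma=1/(L^2h)$. For all real $y$, $e^{\pm f(y)}\le1\pm y+y^2$. As in Minsker (2018), this gives
$$\ln\mathbb E_ne^{\pm f(\gamma X_n)}\preceq\pm\gamma\psi_n\psi_n^\top+\gamma^2\mathbb E_nX_n^2.$$
Hence, with high probability,
$$\pm(\hat S-S)\preceq\gamma\sum_n\mathbb E_nX_n^2+L^3h\,I.$$

By (1) and Lemma 6, the second moments of $\omega_n\hat x$ and $\omega_n\hat x'$ are at most $M=\psi_n\psi_n^\top+55L(d/k)I$, and $\operatorname{tr}M\le73Ld^2/k$. Any square matrix $R$ satisfies $(R+R^\top)^2\preceq2(RR^\top+R^\top R)$, so $\mathbb E_nX_n^2\preceq(\operatorname{tr}M)M/q$. Since $kq=b_r/N$,
$$\gamma\sum_n\mathbb E_nX_n^2\preceq\frac{73d^2N}{Lhb_r}S+\frac{4015\,d^3N^2}{khb_r}I\preceq\frac12S+4015h\,I.$$
The last step uses (2) and $d^3N^2/k\le b_r^3/r^2=b_rh^2$. ∎

*Proof of Theorem 1.* There are $O(\log 2d)$ epochs, so Lemmas 6 and 8 hold in all of them with probability at least $1-1/T$. The rest of the argument is deterministic, so $m$ and $U$ may be chosen in hindsight. Consider a non-terminal epoch with $r\ge r^\star$.

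By Lemma 8, a vector $v$ has $v^\top Sv\ge2\Lambda$ when it is added, and $\|PSP\|\le10\Lambda$ at the end of each task. Since $18dL\le\Lambda$, we have $\|PSP\|\le11\Lambda$ at all times.

Let $\chi_n$ be whichever of $\omega_n\phi_n$ and $\psi_n$ is closer to $U$. Then $\sum_n\mathrm{dist}(\chi_n,U)^2\le\mathcal T$, and $P\chi_n=P\psi_n$ from task $n$ onwards. Let $A$ have columns $\chi_n/\sqrt\Lambda$.

Suppose $v_j$ is added in task $n$. Set $c_i=\langle\chi_i,v_j\rangle/\sqrt\Lambda$ for $i\le n$, and $c_i=0$ otherwise. Then
$$\langle v_j,Ac\rangle=\|c\|^2\ge2,\qquad\|P_jAc\|^2\le11\|c\|^2.$$
So every index is $\frac16$-good. By Lemma 7, the final dimension $D$ of $V$ is at most $12(mL+\mathcal T/\Lambda)\le r/2$.

The value $v_j^\top Sv_j$ does not change after $v_j$ is added. The vectors $P\chi_n$ have total squared distance at most $\mathcal T$ from $PU$, whose dimension is at most $m$. Therefore
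$$\sum_n\ell_n=\sum_jv_j^\top Sv_j+\operatorname{tr}(PSP)\le11\Lambda(D+m)+\mathcal T\le L^6b_r.$$
By Lemma 6, neither stopping condition is met. So no epoch beyond $r^\star$ is reached, and (3) bounds the regret.

Finally, consider the last term of $sb_m$. If $k=\lfloor s/8\rfloor$, it is $O(d(mN)^{2/3}\tau^{1/3})$. If $k=d$, it is $s(dmN)^{2/3}\le s(mN+d\sqrt{mN})$. ∎

## Appendix C. Proofs for Audit-Oja

For $\tau>d^2$, Theorem 2 follows from Theorem 1. Assume $\tau\le d^2$. Then $\omega_n=1$, $\|x_n\|^2\le d$ and $\mathcal T=\sum_n\mathrm{dist}(\phi_n,U)^2$.

Fix a non-terminal epoch with $r\ge r^\star$, condition on its past, and number its tasks from 1. By (2),
$$\eta\max\{N,d,d^2/k\}\le L^{-4},\qquad\eta\mathcal T\le rL^{-4},\qquad m\le rL^{-5}.\tag{4}$$
The estimates $\hat\ell_n$ do not affect the rule, so we study the rule with a different stopping condition. It processes the next task as long as $\dim V\le r/2$ and $\eta\sum\|x_n\|^2\le rL^2$. Let $D$ and $\mathcal L$ be the final values of these two quantities. Then $\mathcal L\le2rL^2$. All sums below range over processed tasks.

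**Lemma 9.** $\mathbb ED\lesssim r/L$.

*Proof.* Let $A$ have columns $\sqrt\eta\,\phi_n$. We maintain a decomposition $Y=PAK+Z$, starting from $K=0$ and $Z=Y_0$. In task $n$, set row $n$ of $K$ to $\sqrt\eta\,\hat w_n^\top$ and add $\eta(\hat x_n-x_n)\hat w_n^\top$ to $Z$.

When $Y\xi$ joins $V$, the new projector satisfies $PY=PY(I-\xi\xi^\top)$. We may therefore replace $K$ by $K(I-\xi\xi^\top)$ and $Z$ by $PZ(I-\xi\xi^\top)$. This lowers $\|K\|_F^2$ by $\|K\xi\|^2$, and $\|Z\|_F^2$ by at least $\|Z\xi\|^2$.

Summing over deflation steps, and using $\|Y\|\le1$ at the start of each task,
$$\mathbb E\sum\|K\xi\|^2\le\eta\,\mathbb E\sum_n\|\hat w_n\|^2\le\mathbb E\mathcal L+\eta Nr\le3rL^2.$$
Given the past, $\hat x_n-x_n$ is centered and independent of $\hat w_n$. By (1), its mean squared norm is at most $4d^2/k$. Hence
$$\mathbb E\sum\|Z\xi\|^2\le\mathbb E\|Y_0\|_F^2+4L^{-4}\cdot3rL^2\le13r/L^2.$$
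So the expected number of steps with $\|K\xi\|^2>L^3$ or $\|Z\xi\|>1/8$ is $\lesssim r/L$.

For any other step $j$, take $c=K\xi$. From $P_{j-1}Ac=Y\xi-Z\xi$ we get $\langle v_j,Ac\rangle\ge3/8$ and $\|P_jAc\|\le1/8$. The step is thus $1/(8L^3)$-good. By Lemma 7 and (4), there are at most $16L^3(mL+\eta\mathcal T)\le32r/L$ such steps. ∎

Define $F_0=I$ and $F_n=(I+\eta\hat x_nx_n^\top)F_{n-1}$, and let $F$ be the final product. With $\ln_+=\max\{\ln,0\}$, put
$$\Gamma(F)=\sum_j\ln_+\big(\sigma_j(F)/T^3\big).$$

**Lemma 10.** With high probability, $\Gamma(F)\le rL$.

*Proof.* Let $\tilde Y_n=Y_0+\eta\sum_{i\le n}\hat x_i\hat w_i^\top$. Both $x_n$ and $\hat x_n$ are orthogonal to the current $V$. Hence $Y=P\tilde Y$ at all times, and
$$\tilde Y_n=(I+\eta\hat x_nx_n^\top)\tilde Y_{n-1}+\eta\hat x_n\zeta_n^\top.\tag{5}$$
With high probability, $\|Y_0\|\le T^2/2$ and all probe noises are at most $\sqrt L$ in absolute value. Then $\|\hat x_n\|\le2d\sqrt{dL}$ and $\|\hat w_n\|\le2\sqrt{dL}$, so $\|\tilde Y_n\|\le T^2$ throughout.

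A *schedule* consists of a number of tasks $n$ and a list of at most $r/2$ deflation steps, each given by a time and a vector $\xi$. The number of schedules is at most
$$N\big(1+(N+1)(9r)^r\big)^{r/2}\le e^{r^2L/4}.$$
For a fixed schedule, run (5) with the same $Y_0$, random directions and noises as the real run. Add $P\tilde Y\xi$ to $V$ exactly at the listed steps, regardless of $\|Y\|$. Up to its last update, the real run coincides with one of these runs.

Let $\Pi$ project onto the span of the listed vectors. The tasks are fixed, so by induction $V$, $x_i$, $\hat x_i$ and $\tilde Y_i\Pi$ are functions of $Y_0\Pi$, the directions and the noises. Condition on these three. Then $F_n$ and $\tilde Y_n-F_nY_0$ are fixed, while $Y_0(I-\Pi)$ keeps its Gaussian law.

Let $l_j$ be the left singular vectors of $F_n$. Let $e$ range over an orthonormal basis of $\ker\Pi$, which has at least $r/2$ elements. The variables $l_j^\top\tilde Y_ne$ are independent Gaussians with standard deviations $\sigma_j(F_n)/T$. The conditional probability that $\|\tilde Y_n\|\le T^2$ is therefore at most
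$$\prod_j\min\{1,\ T^3/\sigma_j(F_n)\}^{r/2}=e^{-r\Gamma(F_n)/2}.$$
So each schedule has probability at most $e^{-r^2L/2}$ of producing both $\|\tilde Y_n\|\le T^2$ and $\Gamma(F_n)>rL$. A union bound finishes the proof. ∎

**Lemma 11.** $\mathbb E\mathcal L\lesssim rL$.

*Proof.* **The determinant measures the load.** Consider one task, drop its index, and condition on the past. Let $\mathcal G$ be the event that all $k$ sketch probes have $z_j^2\le L\|x\|^2/d$ and $|\varepsilon_j|\le\sqrt L$. Put $\check x=\hat x\mathbf 1_{\mathcal G}$ and
$$t=\eta\langle x,\check x\rangle=\mathbf 1_{\mathcal G}\,\frac{\eta d}{k}\sum_jz_j(z_j+\varepsilon_j).$$
By (4), $|t|\le2L^{-3}$ and $\mathbb Et^2\le4L^{-3}\eta\|x\|^2$. Symmetry gives $\mathbb E[z_j\varepsilon_j\mathbf 1_{\mathcal G}]=0$. Since $\Pr[\mathcal G^c]\le1/12$, the fourth-moment bound gives $\frac12\eta\|x\|^2\le\mathbb Et\le\eta\|x\|^2$. Consequently
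$$\tfrac14\eta\|x\|^2\le\mathbb E\frac t{1+t}\le\mathbb E\ln(1+t)\le\eta\|x\|^2.\tag{6}$$

Define $\check F$ like $F$, with $\check x_n$ in place of $\hat x_n$. Its factors have determinants $1+t$, so
$$\mathbb E\ln\det\check F\ge\mathbb E\mathcal L/4.\tag{7}$$
With high probability $\check F=F$. Always, $\Gamma(\check F)\le d\sum_n\eta\|\check x_n\|\|x_n\|\le d^3$. Lemma 10 therefore gives $\mathbb E\Gamma(\check F)\lesssim rL$.

**The inverse product.** The matrices $J_n=\check F_n^{-1}$ satisfy
$$J_n=J_{n-1}(I-g_nx_n^\top),\qquad g_n=\frac{\eta\check x_n}{1+t_n}.$$
Tasks with $x_n=0$ leave $J$ unchanged and can be ignored. Otherwise, apply the orthogonal map $2x_nx_n^\top/\|x_n\|^2-I$ to all sketch directions. This preserves their law, the event $\mathcal G$ and $t_n$, and the map commutes with $P$. So the map fixes $\mathbb E_ng_n$, which means that $\mathbb E_ng_n=\eta_nx_n$ for a predictable scalar $\eta_n$. By (6), $\eta_n\in[\eta/4,\eta]$.

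Let $M_n=\|J_n\|_F^2$ and $\delta_n=8\eta\|x_n\|^2/(L^4d)$. From (1) and (4),
$$\mathbb E_n\|J_{n-1}g_nx_n^\top\|_F^2\le2\eta^2\|x_n\|^2\Big(\|J_{n-1}x_n\|^2+\frac{4d}kM_{n-1}\Big)\le\eta_n\|J_{n-1}x_n\|^2+\delta_nM_{n-1}.\tag{8}$$
Expanding the square gives
$$\mathbb E_nM_n\le(1+\delta_n)M_{n-1}-\eta_n\|J_{n-1}x_n\|^2.\tag{9}$$
We have $\sum_n\delta_n\le\bar\delta:=16r/(L^2d)\le1$. By (9), the process
$$\sum_{i\le n}\delta_iM_{i-1}+\Big(e^{\bar\delta-\sum_{i\le n}\delta_i}-1\Big)M_n$$
is a nonnegative supermartingale. Hence $\mathbb E\sum_n\delta_nM_{n-1}\le(e^{\bar\delta}-1)d\le r$.

Let $J$ be the final inverse, and put $G=I-J$ and $Q=\sum_n\eta_n\|J_{n-1}x_n\|^2$. Sum (9) and use $d-\|J\|_F^2=2\operatorname{tr}G-\|G\|_F^2$ to obtain
$$\mathbb EQ+\mathbb E\|G\|_F^2\le2\,\mathbb E\operatorname{tr}G+r=:\Delta.\tag{10}$$

**Using the nearby subspace.** We have $G=\sum_nJ_{n-1}g_nx_n^\top$. Write $G=G'+G''$ with $G'=\sum_n\eta_nJ_{n-1}x_nx_n^\top$. The remainder $G''$ is a sum of martingale differences. Thus $\mathbb EG''=0$, and $\mathbb E\|G''\|_F^2\le\Delta+r$ by (8) and (10).

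Let $W=U+V$, with $V$ taken at the start of the last processed task. Then $\dim W\le r$ and $\|\Pi_{W^\perp}x_n\|\le\mathrm{dist}(\phi_n,U)$. On every sample path,
$$\operatorname{tr}G'=\operatorname{tr}(G'\Pi_W)+\sum_n\eta_n\langle J_{n-1}x_n,\Pi_{W^\perp}x_n\rangle\le\sqrt r\,\big(\|G\|_F+\|G''\|_F\big)+\sqrt{Q\,\eta\mathcal T}.$$
Taking expectations gives $(\Delta-r)/2\le3\sqrt{r(\Delta+r)}$, so $\Delta\le40r$. Both $\mathbb E\operatorname{tr}G$ and $\mathbb E\|G\|_F^2$ are therefore at most $40r$.

**Combining the bounds.** For every $y>0$,
$$\ln\frac1y\le\ln_+\frac1{T^3y}+(1-y)+4L(1-y)^2.$$
For $y\ge1/2$ this follows from $-\ln y\le(1-y)+(1-y)^2$. For $y<1/2$ it follows from $\ln T^3\le L$.

Apply it to the singular values $y_j$ of $J$. Since $\sum_jy_j\ge\operatorname{tr}J$, we have $\sum_j(1-y_j)\le\operatorname{tr}G$ and $\sum_j(1-y_j)^2\le\|G\|_F^2$. Hence
$$\ln\det\check F\le\Gamma(\check F)+\operatorname{tr}G+4L\|G\|_F^2.$$
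Take expectations and use (7). ∎

*Proof of Theorem 2.* By Lemmas 9 and 11 and Markov's inequality, with probability $1-O(1/L)$ we have $D\le r/2$ and $\mathcal L\le rL^2$. The rule then processes all remaining tasks, with total load at most $L^6b_r$. By Lemma 6, an epoch with $r\ge r^\star$ therefore ends early with conditional probability at most $1/4$.

So epoch $2^ir^\star$ is reached with probability at most $4^{-i}$, and its budget is at most $2^ib_{r^\star}$. Failures of Lemma 6 contribute $O(1)$ to the expected regret. Thus $\mathbb E\,\mathrm{Reg}\lesssim sL^7b_{r^\star}$, and (3) concludes. ∎

## Appendix D. Omitted Proofs in Sections 4 and 5

Fix $1\le p\le d-1$. Consider a single task of $H$ rounds with $\theta=(1/2,\beta)$, padded with zeros, where $\beta\sim\mathcal N(0,\sigma^2I_p)$. We ignore the constraint $\|\theta\|\le1$ for now. Let $a_t'$ be the part of the action that multiplies $\beta$, and let $E=\sum_t\|a_t'\|^2\le H$.

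After $t$ rounds, the posterior of $\beta/\sigma$ is $\mathcal N(\mu_t,\Sigma_t)$, where $\Sigma_t^{-1}=I+\sigma^2\sum_{i\le t}a_i'a_i'^\top$. Given the past and $a_t$, the increment $\mu_t-\mu_{t-1}$ is a centered Gaussian with covariance $\Sigma_{t-1}-\Sigma_t$, of rank at most one. Denote its trace by $\nu_t$. Then
$$\sum_t\nu_t\le\sigma^2E,\qquad\mathbb E\|\mu_t\|^2\le\sigma^2\mathbb EE.\tag{11}$$

The first lemma is a version of the argument of Rusmevichientong and Tsitsiklis (2010).

**Lemma 12.** If $\sigma^2p\le1/16$ and $H\sigma^4\le1/32$, the expected regret is at least $H\sigma^2p/2+\mathbb EE/16$. Moreover, $\Pr[\|\beta\|>1/2]\le e^{-1/(32\sigma^2)}$.

*Proof.* From $\sqrt{1/4+y}\ge1/2+y-y^2$ we get $\mathbb E\|\theta\|\ge1/2+\sigma^2p/2$. The conditional mean reward in round $t$ is at most
$$\tfrac12-\tfrac14\|a_t'\|^2+\sigma\|a_t'\|\|\mu_{t-1}\|\ \le\ \tfrac12-\tfrac18\|a_t'\|^2+2\sigma^2\|\mu_{t-1}\|^2.$$
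Sum over $t$ and use (11). The tail bound follows from $\Pr[\chi_p^2>y]\le2^{p/2}e^{-y/4}$. ∎

**Lemma 13.** Suppose $\beta=\sigma Bw$, where $B\in\mathbb R^{p\times j}$ is standard Gaussian and $w$ is independent and uniform on $\{\pm j^{-1/2}\}^j$. If $\sigma^2H\le j$, the mutual information between $B$ and the task's transcript is at most $10\sigma^4H\,\mathbb EE/j$.

*Proof.* The law of $\beta$ is still $\mathcal N(0,\sigma^2I)$. Fix a transcript, and let $f$ be the density of $\mathcal N(\mu_H,\Sigma_H)$ relative to $\mathcal N(0,I)$. The posterior of $B$ has density $\mathbb E_wf(Bw)$ relative to its prior. By Jensen's inequality, its KL divergence from the prior is at most
$$\ln\mathbb E_{w,w'}\mathbb E_B\big[f(Bw)f(Bw')\big],$$
where $B$ has the prior law and $w'$ is an independent copy of $w$.

Given $w$ and $w'$, the vectors $Bw$ and $Bw'$ are standard Gaussians with correlation $\rho=\langle w,w'\rangle$. Let $\lambda_i$ be the eigenvalues of $\Sigma_H^{-1}-I$, and put $\delta_i=\lambda_i/(1+\lambda_i)$. In the corresponding eigenbasis, Gaussian integration gives
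$$\mathbb E_B\big[f(Bw)f(Bw')\big]=\prod_i(1-\rho^2\delta_i^2)^{-1/2}\exp\Big(\frac{\rho\,\mu_{H,i}^2}{1+\rho\delta_i}\Big)\le\exp\Big(\rho\|\mu_H\|^2+\frac{\kappa\rho^2}2\Big).$$
Here
$$\kappa=\sum_i\frac{\delta_i^2}{1-\delta_i^2}=\sum_i\frac{\lambda_i^2}{1+2\lambda_i}\le\min\{\sigma^4E^2,\ j/2\}.$$

The variable $\rho$ is sub-Gaussian with variance proxy $1/j$. Write $e^{\kappa\rho^2/2}=\mathbb E_ge^{\sqrt\kappa g\rho}$ with $g\sim\mathcal N(0,1)$. The KL divergence is then at most
$$\ln\mathbb E_g\exp\frac{(\|\mu_H\|^2+\sqrt\kappa g)^2}{2j}=-\frac12\ln\Big(1-\frac\kappa j\Big)+\frac{\|\mu_H\|^4}{2(j-\kappa)}\le\frac{\kappa+\|\mu_H\|^4}{j}.$$

It remains to average over transcripts. We have $\mathbb E\kappa\le\sigma^4H\,\mathbb EE$. In round $t$, the conditional mean increase of $\|\mu\|^4$ is at most $6\|\mu_{t-1}\|^2\nu_t+3\nu_t^2$. Since $\|\mu_t\|^2$ is a submartingale and $\nu_t$ is known once $a_t$ is chosen, (11) gives
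$$\mathbb E\|\mu_H\|^4\le6\,\mathbb E\Big[\|\mu_H\|^2\sum_t\nu_t\Big]+3\,\mathbb E\Big(\sum_t\nu_t\Big)^2\le9\sigma^4H\,\mathbb EE.\qquad∎$$

*Proof of Theorem 5.* Let $p=d-1$, $j=m-1$ and
$$\sigma^2=c_0\min\Big\{\frac1d,\ \frac1{\sqrt\tau},\ \Big(\frac{j^2}{CN\tau^2}\Big)^{1/3}\Big\},$$
where $c_0$ is a small absolute constant. Since $\tau\le2jN$, Lemmas 12 and 13 apply with $H=\tau$. We describe the learner by the conditional laws of its actions given the observed history.

**The adversary.** Let $\pi$ be the standard Gaussian law on $\mathbb R^{p\times j}$. Talagrand (1996) proves that any law $\pi'$ can be coupled with $\pi$ at mean squared Euclidean distance at most $2\,\mathrm{KL}(\pi'\|\pi)$. Optimal couplings can be selected measurably (Villani, 2009, Corollary 5.22).

The adversary draws $B^\star\sim\pi$. Let $\mathcal H_{n-1}$ be the actions and rewards before task $n$, and let $\pi_n$ be the conditional law of $B^\star$ given $\mathcal H_{n-1}$. The adversary draws $B_n$ from the optimal coupling of $\pi_n$ and $\pi$, conditionally on the first coordinate being $B^\star$. It draws a fresh $w_n$ as in Lemma 13 and sets
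$$\theta_n=(1/2,\ \sigma B_nw_n).$$

**Regret.** Given $\mathcal H_{n-1}$, the matrix $B_n$ has law exactly $\pi$. So Lemma 12 applies to every task. Writing $R$ for the expected total regret and $E_n$ for the value of $E$ in task $n$,
$$R\ge\frac{N\tau\sigma^2p}2,\qquad\sum_n\mathbb EE_n\le16R.\tag{12}$$

**Distance to a subspace.** Given $\mathcal H_{n-1}$, the transcript of task $n$ depends on $B^\star$ only through $B_n$. The chain rule, data processing, Lemma 13 and (12) give
$$\mathbb E\,\mathrm{KL}(\pi_n\|\pi)=I(B^\star;\mathcal H_{n-1})\le160\,\sigma^4\tau R/j.$$
The subspace $U^\star=\mathbb R\times\mathrm{range}(B^\star)$ has dimension at most $m$. Since $\mathbb Ew_nw_n^\top=I/j$,
$$\tau\sum_n\mathbb E\,\mathrm{dist}(\theta_n,U^\star)^2\le\frac{\tau\sigma^2}j\sum_n\mathbb E\|B_n-B^\star\|_F^2\le\frac{320N\tau^2\sigma^6}{j^2}R\le\frac R{2C}.\tag{13}$$

**Enforcing the norm constraint.** From the first task with $\|\sigma B_nw_n\|>1/2$ onwards, let the adversary output $(1/2,0)$ instead. This does not increase the left side of (13). The choice of $\sigma$ implies $N\le j^2\sigma^{-6}\le\sigma^{-10}$. By Lemma 12 and Cauchy–Schwarz, for small $c_0$ the expected regret falls by at most
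$$2N\tau\sqrt{Ne^{-1/(32\sigma^2)}}\le N\tau\sigma^2/8\le R/4.$$
The modified adversary is admissible, and it satisfies
$$\mathbb E\,\mathrm{Reg}-C\,\mathbb E\mathcal A_m\ge R/4\ge N\tau\sigma^2p/8.$$
Substituting $\sigma^2$ proves the theorem. ∎

*Proof of Proposition 3.* In Lemma 12, replace $\beta$ by zero when $\|\beta\|>1/2$. The expected regret falls by at most $2He^{-1/(64\sigma^2)}$. So a block of $H$ rounds with a fresh admissible parameter costs at least $H\sigma^2p/4$ whenever $\sigma^2\le c_0\min\{1/p,H^{-1/2}\}$. We use independent blocks in three ways.

1. Take $p=m-1$ and one block per task. Then $\mathcal A_m=0$, and the regret is $\Omega(\min\{N\tau,Nm\sqrt\tau\})$.
2. Take $p=d-1$ and $m-1$ blocks, each of $\lfloor N/(m-1)\rfloor$ identical tasks. Set $\beta=0$ in any remaining tasks. Then $\mathcal A_m=0$, and the regret is $\Omega(\min\{N\tau,d\sqrt{mN\tau}\})$.
3. Take $p=d-1$, one block per task, and $\sigma^2=c_0\min\{\alpha^2/p,\tau^{-1/2}\}$. Then $\mathbb E\mathcal A_m\le N\tau\alpha^2$, and the regret is $\Omega(\min\{N\tau\alpha^2,Nd\sqrt\tau\})$.

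The largest of the three bounds proves the claim. ∎
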